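\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A One-Net Proof of the Convergence Rate for Mesh-Based Penalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized regression problems are often solved only approximately, for instance on a mesh. Ortiz and Simon showed that an approximate solution keeps the usual rate of convergence, up to its excess loss. Their proof rests on an empirical process bound obtained by chaining and peeling, followed by a case analysis. We give a self-contained proof of about one page. Rounding to a net gives an inequality that bounds a normalized noise process in terms of itself, and this one inequality replaces both chaining and peeling. The only probabilistic tools are Markov's inequality and the bound on the expected maximum of finitely many sub-Gaussian variables. No convexity is used and no logarithm is lost. We also correct the direction of the condition on the tuning parameter in the original statement.
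\end{abstract}

\section{Introduction}

Suppose that responses $y_1,\ldots,y_n$ are recorded at fixed design points $x_1,\ldots,x_n$, with
\[
y_i=f^*(x_i)+w_i .
\]
The errors $w_i$ are independent with mean zero, and $f^*$ belongs to a class $\F$ carrying a penalty $P:\F\to[0,\infty)$. We write $(u,v)_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=(u,u)_n$, evaluating functions at the design points. Penalized regression \citep{geer2000} estimates $f^*$ by
\[
\hat f\in\operatorname{argmin}_{f\in\F}L(f),\qquad L(f)=\|y-f\|_n^2+\lambda_nP(f).
\]

Since $\hat f$ can be hard to compute, \citet{ortiz2021} optimize over the fitted values on a mesh $D$ of $m$ knots, and then apply an interpolator $\Omega:\mathbb R^m\to\F$. This produces their mesh-based solution (MBS), $\tilde f=\Omega(\tilde f_D)$. Their main result, Theorem~7.2, states that under entropy and tail conditions, and for suitable $\lambda_n$,
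\begin{equation}\label{eq:subopt}
L(\tilde f)\le L(\hat f)+\Gamma_{n,m}
\end{equation}
implies $\|\tilde f-f^*\|_n^2=O_p(\lambda_n+6\Gamma_{n,m})$.

We prove this theorem from first principles. The size of the noise at resolution $\delta$ is measured by a ratio $R(\delta)$, chosen so that the triangle inequality gives
\[
R(\delta)\le(\text{a finite maximum})+4\epsilon R(\epsilon\delta).
\]
For a small fixed $\epsilon$, the last term can be absorbed on the left. The theorem then follows by using $R$ at a single value of $\delta$.

Section~\ref{sec:setup} gives the conditions and defines $R$. In Section~\ref{sec:other} we compare our route with earlier ones and say what we borrow. Section~\ref{sec:theory} states the results and discusses the tuning parameter. All proofs are in the supplement, and the main argument is Section~\ref{sec:proofs}.

\section{The Noise Ratio}\label{sec:setup}

\subsection{Stating the Conditions:}

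We use the conditions in the supplement of \citet{ortiz2021}. All constants are independent of $n$. First, the errors satisfy
\begin{equation}\label{eq:tails}
\max_{i\le n}K^2\left(\E e^{w_i^2/K^2}-1\right)\le\sigma^2 .
\end{equation}
We need one textbook consequence, whose proof is recalled in Section~\ref{sec:max}. With $\tau=2\max(K,\sigma)$, any fixed vectors $u_1,\ldots,u_J$ with $\|u_j\|_n\le1$ satisfy
\begin{equation}\label{eq:max}
\E\max_{j\le J}(w,u_j)_n\le\tau\sqrt{2\log(J)/n}.
\end{equation}

Second, let $H(\delta,\G)$ be the logarithm of the size of a smallest $\delta$-net of a set $\G$ in $\|\cdot\|_n$. We take nets inside $\G$; allowing outside centers changes the radius by at most a factor of two. We assume that $P(f^*)>0$ and that the normalized class
\begin{equation}\label{eq:G}
\G=\left\{\frac{f-f^*}{P(f)+P(f^*)}:f\in\F\right\}
\end{equation}
satisfies, for some $A>0$ and $0<\alpha<2$,
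\begin{equation}\label{eq:entropy}
H(\delta,\G)\le A\delta^{-\alpha}\qquad\text{for all }\delta>0 .
\end{equation}
This is the entropy condition on which the original proof runs. Ortiz and Simon also state it for the ball $\{P\le1\}$ of a cone $\F$, and Section~\ref{sec:ball} covers that formulation.

\subsection{Choosing $R(\delta)$:}

For a nonempty set $\G$ and $\delta>0$, define
\begin{equation}\label{eq:R}
R(\delta)=\sup_{g,h\in\G}\frac{(w,g-h)_n}{\|g-h\|_n+\delta}.
\end{equation}
By Cauchy--Schwarz, $0\le R(\delta)\le\|w\|_n$, and $R(\delta)$ is a Lipschitz, hence measurable, function of $w$.

Each feature of \eqref{eq:R} saves a step. Since the supremum is over \emph{pairs}, the error made in rounding $g$ to a net is again controlled by $R$. Since we \emph{divide by the distance}, all pairs of net points can be treated together, whatever their separation. Finally, the \emph{added} $\delta$ turns into a multiple of $P(f)$ when the normalization in \eqref{eq:G} is undone, and the penalty in $L$ cancels it.

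\section{Comparisons to Other Proofs}\label{sec:other}

The proof of \citet{ortiz2021} quotes Lemma~8.4 of \citet{geer2000}, a uniform bound on $|(w,g)_n|/\|g\|_n^{1-\alpha/2}$. That lemma is obtained by proving an exponential inequality through chaining, and then summing it over shells of $\G$ (peeling). The rate is extracted by the case analysis of Theorem~10.2 in the same book.

The shortest earlier route that we know uses the geometry of the problem to avoid peeling. One applies the entropy integral bound of \citet{dudley1967} on a single ball. One then moves the estimator into that ball by a convex combination \citep{geer2007}, or rescales to bound the noise by a multiple of $\|g\|_n+\delta P(g)$. This mixed norm is standard for seminorm penalties \citep{tan2017,haris2019}, and our cancellation of the penalty is borrowed from that line of work. The route needs a convex or star-shaped class, and it leaves the main difficulty inside Dudley's theorem. The concentration approach of \citet{muro2015}, for Gaussian errors and squared seminorms, also calls on that theorem. Closest to us in aim is \citet{geer2007}, who avoids both chaining and peeling for $\ell_1$ hulls of a dictionary, by a randomized approximation that costs a logarithmic factor.

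Our proof merges the entropy bound and the localization into one short step. Absorbing a rounding error is an old idea. It is how an operator norm is computed on a net \citep[Section~4.4]{vershynin2018}, and a related absorption drives the contraction principle of \citet{vanhandel2016} for chaining functionals. Rounding both ends of an increment is the familiar one-step discretization \citep[Chapter~5]{wainwright2019}. Our contribution is to apply these ideas to the ratio \eqref{eq:R}, for which they give a closed inequality. Unrolling that inequality would produce a chaining sum, and the resulting bound could also be derived by the classical methods. The gain is that no chain, entropy integral, shell decomposition or auxiliary estimator has to be constructed.

\section{Convergence Theory}\label{sec:theory}

The following lemma is all the empirical process theory that we need.

\begin{lemma}\label{lem:ratio}
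\emph{(Ratio Inequality)}
Assume \eqref{eq:tails}, and let $\G$ be any nonempty set satisfying \eqref{eq:entropy}. Then, with $C=4\tau\sqrt A\,8^{\alpha/(2-\alpha)}$,
\[
\E R(\delta)\le C\,\delta^{-\alpha/2}n^{-1/2}\qquad\text{for all }\delta>0 .
\]
\end{lemma}
\begin{proof}
Given in Section~\ref{sec:prooflemma}.
\end{proof}

Put $\rho_n=n^{-1/(2+\alpha)}$, so that $n^{-1/2}=\rho_n^{1+\alpha/2}$. When $\delta$ is of order $\rho_n$, the lemma makes both $R(\delta)^2$ and $\delta R(\delta)$ equal to $O_p(\rho_n^2)$. This gives the theorem of Ortiz and Simon.

\begin{theorem}\label{thm:rate}
\emph{(Rate of Convergence)}
Assume \eqref{eq:tails}, $P(f^*)>0$, and \eqref{eq:entropy} for the class \eqref{eq:G}. Let $\lambda_n>0$, possibly data dependent, satisfy
\begin{equation}\label{eq:lambda}
\lambda_n^{-1}=O_p\left(n^{\frac{2}{2+\alpha}}\right).
\end{equation}
If $\tilde f\in\F$ is the MBS estimate, or any other estimate, and \eqref{eq:subopt} holds, then
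\[
\|\tilde f-f^*\|_n^2\le O_p(\lambda_n)+2\Gamma_{n,m}.
\]
In particular, $\|\tilde f-f^*\|_n^2=O_p(\lambda_n+6\Gamma_{n,m})$.
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:prooftheorem}.
\end{proof}

\subsection{The Condition on $\lambda_n$:}

Condition \eqref{eq:lambda} admits every $\lambda_n$ of exact order $n^{-2/(2+\alpha)}$, however small the constant, and every larger choice. The original statement is printed with $\lambda_n=O_p(n^{-2/(2+\alpha)})$. This must be read as an exact order. The theorem of \citet{geer2000} that it adapts bounds the tuning parameter from below, and with an upper bound alone the claim is false.

To see this, let $\F=\{x\mapsto\beta x:\beta\in\mathbb R\}$ and $P(f)=\int_0^1|f'|=|\beta|$. Take $x_i=i/n$, $f^*(x)=x$, standard normal errors and $\lambda_n=n^{-2}$. The class $\G$ lies in a segment of length at most $2$, so \eqref{eq:entropy} holds. A two-knot mesh represents $\F$ and $P$ exactly, so we may take $\tilde f=\hat f$ and $\Gamma_{n,m}=0$. The fitted slope is within $\lambda_n/(2\|x\|_n^2)=O(n^{-2})$ of the least squares slope. Hence $n\|\tilde f-f^*\|_n^2$ converges in law to $\chi^2_1$, and the squared error is not $O_p(\lambda_n)$.

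\section{Conclusion}

The convergence rate for MBS follows from one rounding step and one quadratic inequality. The argument uses no structure of $\F$ or $P$ beyond \eqref{eq:entropy}, and no property of the mesh beyond \eqref{eq:subopt}. We have not sought exponential tail bounds, and our constant grows faster than the entropy integral as $\alpha\to2$. Neither point affects the theorem.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section{Proofs and Complements}

\subsection{Proofs of the Main Results}\label{sec:proofs}

\subsubsection{Ratio Lemma}\label{sec:prooflemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $\epsilon=8^{-2/(2-\alpha)}$, so that $\epsilon<1/2$ and $4\epsilon^{1-\alpha/2}=1/2$. Given $\delta>0$, take a smallest $\epsilon\delta$-net $T\subseteq\G$ and put, with $0/0=0$,
\[
Z=\max_{g',h'\in T}\frac{(w,g'-h')_n}{\|g'-h'\|_n}\ge0 .
\]
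There are $|T|^2$ pairs, so \eqref{eq:max} and \eqref{eq:entropy} give
\[
\E Z\le2\tau\sqrt{A/n}\,(\epsilon\delta)^{-\alpha/2}=\tfrac12C\,\delta^{-\alpha/2}n^{-1/2}.
\]

Round $g,h\in\G$ to nearest points $g',h'\in T$. By the definition of $R(\epsilon\delta)$, each of $(w,g-g')_n$ and $(w,h'-h)_n$ is at most $2\epsilon\delta R(\epsilon\delta)$. Also, $\|g'-h'\|_n\le\|g-h\|_n+\delta$. Therefore
\[
(w,g-h)_n\le Z\left(\|g-h\|_n+\delta\right)+4\epsilon\delta R(\epsilon\delta).
\]
Dividing by $\|g-h\|_n+\delta$ and taking the supremum yields
\[
R(\delta)\le Z+4\epsilon R(\epsilon\delta).
\]
Thus $\phi(\delta)=\delta^{\alpha/2}n^{1/2}\E R(\delta)$ satisfies
\[
\phi(\delta)\le\tfrac12C+\tfrac12\phi(\epsilon\delta)\qquad\text{for all }\delta>0 .
\]
The supremum $M$ of $\phi$ over any interval $(0,\delta_0]$ is finite, because $R\le\|w\|_n$. The last display gives $M\le C/2+M/2$, so $M\le C$.
\end{proof}

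\subsubsection{Rate of Convergence for $\tilde f$}\label{sec:prooftheorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $d=\|\tilde f-f^*\|_n$ and $s=P(\tilde f)+P(f^*)$. By \eqref{eq:subopt}, $L(\tilde f)\le L(f^*)+\Gamma_{n,m}$. Expanding the squares gives
\begin{equation}\label{eq:basic}
d^2+\lambda_ns\le2(w,\tilde f-f^*)_n+2\lambda_nP(f^*)+\Gamma_{n,m}.
\end{equation}
Both $(\tilde f-f^*)/s$ and $0$ lie in $\G$, so for every $\delta>0$,
\[
2(w,\tilde f-f^*)_n\le2R(\delta)(d+\delta s)\le\tfrac12d^2+2R(\delta)^2+2\delta R(\delta)s .
\]
Substituting this into \eqref{eq:basic},
\begin{equation}\label{eq:final}
\tfrac12d^2\le2R(\delta)^2+\left(2\delta R(\delta)-\lambda_n\right)s+2\lambda_nP(f^*)+\Gamma_{n,m}.
\end{equation}

Fix $\eta>0$. By \eqref{eq:lambda}, there is $c>0$ with $\Pr(\lambda_n<c\rho_n^2)\le\eta$ for all large $n$. Take $\delta=\kappa\rho_n$, where the constant $\kappa>0$ solves $2C\kappa^{1-\alpha/2}=\eta c$. Lemma~\ref{lem:ratio} gives $\E[2\delta R(\delta)]\le\eta c\rho_n^2$. By Markov's inequality, with probability at least $1-2\eta$,
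\[
2\delta R(\delta)\le c\rho_n^2\le\lambda_n .
\]
On this event the coefficient of $s$ in \eqref{eq:final} is at most zero, and $4R(\delta)^2\le c^2\rho_n^2/\kappa^2\le c\lambda_n/\kappa^2$. Hence
\[
d^2\le\left(c/\kappa^2+4P(f^*)\right)\lambda_n+2\Gamma_{n,m}.\qedhere
\]
\end{proof}

\subsection{Finite Maxima}\label{sec:max}

For completeness, we recall the standard proof of \eqref{eq:max}. Expanding the exponential in \eqref{eq:tails} gives $\E w_i^{2k}\le k!\,\sigma^2K^{2k-2}\le k!\,(\tau/2)^{2k}$ for $k\ge1$. Let $w_i'$ be an independent copy of $w_i$. By Jensen's inequality, the symmetry of $w_i-w_i'$, and $(2k)!\ge2^k(k!)^2$,
\[
\E e^{tw_i}\le\E e^{t(w_i-w_i')}\le\sum_{k\ge0}\frac{(2t)^{2k}\E w_i^{2k}}{(2k)!}\le e^{\tau^2t^2/2}\qquad(t\in\mathbb R).
\]
Jensen's inequality and independence now give, for $t>0$,
\[
\exp\Big(t\E\max_j(w,u_j)_n\Big)\le\sum_j\E e^{t(w,u_j)_n}\le Je^{\tau^2t^2/(2n)} .
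\]
Taking logarithms and optimizing over $t$ proves \eqref{eq:max}.

\subsection{Entropy Conditions on the Penalty Ball}\label{sec:ball}

The proof of Theorem~\ref{thm:rate} is complete. Here we show that its conclusion also holds under the other formulation of the entropy condition. Let $\F$ be a cone, and let $P(tf)=t^\ell P(f)$ for $t>0$, as for the Sobolev penalties of \citet{ortiz2021}. Suppose that $B=\{f\in\F:P(f)\le1\}$ satisfies \eqref{eq:entropy}. We allow every $\ell>2\alpha/(2+\alpha)$. This is van de Geer's restriction on the power in the penalty, which appears in their supplement as a condition on $v$.

\paragraph{Powers $\ell\ge1$.}
Put $b=P(f^*)^{1/\ell-1}$. For $f\in\F$ and $s=P(f)+P(f^*)$ we have $bs\ge s^{1/\ell}$, so $f/(bs)$ and $f^*/(bs)$ lie in $B$. Hence $\G\subseteq b(B-B)$ and $H(\delta,\G)\le2H(\delta/(4b),B)$. Theorem~\ref{thm:rate} applies as it stands.

\paragraph{Powers $2\alpha/(2+\alpha)<\ell<1$.}
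Now the class \eqref{eq:G} can be unbounded, so we define $R$ using $B$ instead. Let $d$ and $s$ be as in \eqref{eq:basic}. Since $\tilde f/s^{1/\ell}$ and $f^*/s^{1/\ell}$ lie in $B$, the derivation of \eqref{eq:final} gives, for all $\delta>0$ simultaneously,
\begin{equation}\label{eq:concave}
\tfrac12d^2\le2R(\delta)^2+2\delta R(\delta)s^{1/\ell}-\lambda_ns+2\lambda_nP(f^*)+\Gamma_{n,m}.
\end{equation}
Choose $\gamma>\alpha/2$ close enough to $\alpha/2$ that $q=2\gamma/(\ell(1+\gamma))<1$, and put
\[
W=\frac{\gamma}{\rho_n}\int_0^1u^{\gamma-1}R(u\rho_n)\,\mathrm du .
\]
Lemma~\ref{lem:ratio} gives $\E W\le C\gamma/(\gamma-\alpha/2)$, so $V=2(W^2+W)\rho_n^2/\lambda_n$ is $O_p(1)$. Because $R$ is nonincreasing, $R(t\rho_n)\le W\rho_nt^{-\gamma}$ for all $0<t\le1$. Take $\delta=t\rho_n$ with $t=(1+s)^{-1/(\ell(1+\gamma))}$. The first two terms on the right of \eqref{eq:concave} then sum to at most $\lambda_nV(1+s)^q$. Young's inequality gives $V(1+s)^q\le1+s+V^{1/(1-q)}$, and so
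\[
d^2\le2\left(1+V^{1/(1-q)}+2P(f^*)\right)\lambda_n+2\Gamma_{n,m}=O_p(\lambda_n)+2\Gamma_{n,m}.
\]

\end{document}
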